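\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\error}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exact Consistency Conditions for Projection Based Multilayer
Perceptrons with Functional Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves are commonly given to a Multilayer Perceptron (MLP) through their
projections on a subspace of finite dimension $p$. Rossi and Conan-Guez proved
that least squares training of this model is consistent when the sample size
$n$ goes to infinity first and $p$ afterwards. They left open how $p$ may grow
with $n$, whether the subspace may be chosen from the data, and what happens
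when the curves are only sampled.

We answer the first question exactly. Let $\alpha_n\to\infty$ be the bound on
the $\ell^1$ norm of the output weights. All approximate least squares
minimizers are universally consistent if and only if
$p_n\alpha_n^2\log\alpha_n=o(n)$, however fast the number of hidden neurons
grows. If the subspace is selected from the data among $M_n$ candidates, the
condition becomes $\alpha_n^2(p_n\log\alpha_n+\log M_n)=o(n)$. This is again
sharp, and it covers sampled and noisy curves. In contrast, no growth condition
guarantees consistency when the subspace comes from a principal component
analysis of the training curves. The main tool is an extension of the
$\varepsilon$-net theorem, with only a constant factor lost, to mean squares
over the convex hull of a Vapnik--Chervonenkis class.
\end{abstract}

\section{Introduction}
A spectrum, a growth curve or a temperature record is better described by a
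function than by a list of unrelated numbers. Functional Data Analysis
\cite{RamsaySilverman} builds on this observation. One of its standard devices
is to expand each curve on a few splines, wavelets or principal components and
to pass the coefficients to a multivariate method. With a multilayer perceptron
(MLP) as that method, one obtains the projection based functional MLP of Rossi,
Delannay, Conan-Guez and Verleysen \cite{RossiEtAl}.

The theory of this model was started by Rossi and Conan-Guez \cite{RC}. They
consider networks with $L_n$ sigmoidal hidden neurons and output weights of
$\ell^1$ norm at most $\alpha_n$, fed with the first $p$ coordinates of the
curve in a Hilbert basis. They assume the growth conditions of Lugosi and Zeger
\cite{LZ}: $L_n\to\infty$, $\alpha_n\to\infty$ and
\begin{equation}\label{eqLZ}
L_n\alpha_n^4\log(L_n\alpha_n)=o(n),\qquad
\alpha_n^4=o(n^{1-\delta})\ \text{ for some }\delta>0 .
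\end{equation}
Their Theorem 2 states that the error of the least squares network reaches the
smallest possible error in the iterated limit
$\lim_{p\to\infty}\lim_{n\to\infty}$. An iterated limit does not tell which $p$
can be used with a given $n$. This limitation is pointed out in \cite{RC},
along with two others: in applications the subspace is chosen by looking at the
data, and the curves are known only through finitely many measurements.

In this paper, we show that the joint limit holds, for all distributions and
all approximate minimizers, if and only if
\[
p_n\,\alpha_n^2\log\alpha_n=o(n).
\]
Compared with \eqref{eqLZ}, the width disappears, the exponent of $\alpha_n$ is
halved, and the role of the dimension is determined, logarithm included. We
also deal with the two other limitations.

The model is recalled in section \ref{secModel}. In section \ref{secNorms}, we
compare the mean square of a network with its empirical mean square, with the
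optimal dependence on the dimension. Section \ref{secConsistency} contains the
exact consistency condition, its extension to selected subspaces and sampled
curves, and a negative result on principal components. All proofs are given in
section \ref{secProofs}.

\section{Multilayer perceptrons with functional inputs}\label{secModel}
\subsection{Introduction}
Inputs belong to $L^2(\mu)$, where $\mu$ is a $\sigma$-finite Borel measure on
a Euclidean space. This Hilbert space is separable, and we assume that its
dimension is infinite. Its inner product is $\langle\cdot,\cdot\rangle$, its
norm is $\|\cdot\|_2$, and $\Pi_V$ is the orthogonal projection on a subspace
$V$. Logarithms are natural and probability spaces are complete. As in
\cite{RC}, the activation function satisfies throughout:
\begin{itemize}
\item[(H-1)] $T:\R\to[0,1]$ is non decreasing, with limit $0$ at $-\infty$ and
limit $1$ at $+\infty$.
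\end{itemize}

\subsection{Projection}
Given an integer $L_n$, a number $\alpha_n>0$ and a finite dimensional subspace
$V$, let
\[
\mathcal H_n(V)=\Bigl\{g\mapsto\sum_{l=1}^{L_n}a_l
T\bigl(\beta_l+\langle w_l,g\rangle\bigr)\ \Bigm|\
w_l\in V,\ \beta_l\in\R,\ \sum_{l=1}^{L_n}|a_l|\le\alpha_n\Bigr\}.
\]
Since $\langle w,g\rangle=\langle w,\Pi_Vg\rangle$ for $w\in V$, these are the
ordinary single hidden layer perceptrons applied to the coordinates of
$\Pi_Vg$. The hidden weights are not constrained. The classes of \cite{RC} are
obtained when $V$ is spanned by the first $p$ elements of a Hilbert basis.

\section{Comparison of norms}\label{secNorms}
\subsection{Definition}
A family of sets has Vapnik--Chervonenkis (VC) dimension at most $d$ if there
is no set of $d+1$ points on which it has all $2^{d+1}$ possible traces. By
Sauer's lemma, it then has at most $(er/d)^d$ traces on any $r\ge d$ points
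(see \cite{DGL}).

\begin{definition}
Let $\mathcal F=\{f_\vartheta\}$ be a class of real functions on a measurable
space, indexed by a Borel subset of a Euclidean space, with $f_\vartheta(x)$
jointly measurable. We call $\mathcal F$ a \emph{hull class of order $d$} if
there is a family of sets $\mathcal A$, of VC dimension at most $d$, such that
on any finite set each $f\in\mathcal F$ coincides with a convex combination of
functions $\pm\one_A$, $A\in\mathcal A$.
\end{definition}
The parametrization is only there to make suprema over $\mathcal F$ measurable.

\subsection{Projection and comparison of norms}
Let $\mathcal A(V)$ be the family of sets $\{g\mid\beta+\langle w,g\rangle>0\}$
with $w\in V$ and $\beta\in\R$. It contains the empty set and has VC dimension
$\dim V+1$. We have $T(z)=\int_0^1\one\{T(z)>u\}\,du$, and $T$ is monotone. So
on a finite set a neuron is a convex combination of indicators of members of
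$\mathcal A(V)$. It follows that
\begin{equation}\label{eqHull}
\Bigl\{\frac{h-h'}{2\alpha_n}\Bigm| h,h'\in\mathcal H_n(V)\Bigr\}
\quad\text{is a hull class of order }\dim V+1 ,
\end{equation}
whatever the value of $L_n$. The next theorem therefore tells when two networks
that are close on the sample are close on new data.

\begin{theorem}\label{thmNorms}
There is an absolute constant $C$ with the following property. Let $\mathcal F$
be a hull class of order $d$, with $1\le d\le n$. Let $X_1,\dots,X_n$ be
independent with law $P$, and let $P_n$ be their empirical measure. For every
$t\ge0$, with probability at least $1-e^{-t}$,
\[
Pf^2\le C\Bigl(P_nf^2+\frac{d\log(en/d)+t}{n}\Bigr)
\qquad\text{for all }f\in\mathcal F .
\]
\end{theorem}
Here $Pf$ stands for $\int f\,dP$. We make no attempt to obtain a small value
of $C$.

\subsection{Relation to previous works}
For indicators that vanish on the sample, Theorem \ref{thmNorms} is the
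$\varepsilon$-net theorem \cite{HW,BEHW}. The remainder $d\log(en/d)/n$ is
already optimal in that case \cite{KPW}. The point of the theorem is that
taking the convex hull costs only a constant factor.

Local complexities of convex hulls were studied in \cite{BKP}. The optimistic
rates of Srebro, Sridharan and Tewari \cite{SST} give an inequality of the above
form with a remainder of order $d\log^3n/n$. Margin bounds for voting
classifiers, recently sharpened by H{\o}gsgaard and Larsen \cite{HL} and by
H{\o}gsgaard \cite{Hog}, concern one level of $f$ at a time. The mean square
involves all levels, and adding up bounds for the dyadic levels loses a
logarithm even if each of them is optimal. No such loss can be afforded in
Theorem \ref{thmExact} below.

Several known ideas enter our proof: the ghost sample of Vapnik and
Chervonenkis, Maurey's reading of a convex combination as an expectation
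\cite{Pisier}, chaining, and the fact that a short record says little about how
a sample was split, as in \cite{SZ}. Approximations adapted to each level of a
function are used for restricted isometries in \cite{HR}. What removes the last
logarithm here is to probe all levels with a single martingale, and to chain
this martingale along random nets that are revealed progressively.

\section{Consistency}\label{secConsistency}
\subsection{Introduction}
Let $(G,Y)$ take its values in $L^2(\mu)\times\R$, with $\E Y^2<\infty$, and let
$(G^i,Y^i)_{i\ge1}$ be independent copies of this pair. The first $n$ of them
form the data set $D_n$. The error of a model $h_n$ built from $D_n$, and the
smallest possible error, are
\[
\error(h_n)=\E\bigl[(h_n(G)-Y)^2\mid D_n\bigr]^{1/2},\qquad
\error^*=\E\bigl[(\E[Y\mid G]-Y)^2\bigr]^{1/2}.
\]
The empirical error need not attain its infimum on $\mathcal H_n(V)$, for
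instance when $T$ is the logistic function. We therefore fix tolerances
$\varepsilon_n>0$.

\begin{definition}
A network $h_n\in\mathcal H_n(V)$, whose weights are measurable functions of the
data, is an \emph{approximate minimizer on $V$} if
\[
\frac1n\sum_{i=1}^n(h_n(G^i)-Y^i)^2\le
\inf_{h\in\mathcal H_n(V)}\frac1n\sum_{i=1}^n(h(G^i)-Y^i)^2+\varepsilon_n .
\]
\end{definition}
Exact minimizers are included whenever they exist. As in \cite{RC}, we want a
guarantee that does not depend on which minimizer the training returns.

\subsection{Projection and consistency}
Let $V_n$ be a deterministic subspace of dimension $p_n$. We use the following
hypotheses:
\begin{itemize}
\item[(H-2)] $L_n\to\infty$, $\alpha_n\to\infty$ and $\varepsilon_n\to0$;
\item[(H-3)] $\|\Pi_{V_n}g-g\|_2\to0$ for every $g\in L^2(\mu)$.
\end{itemize}
Hypothesis (H-3) is the point-wise approximation property of \cite{RC}, where
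it is used for universal approximation only. It forces $p_n\to\infty$. The
spaces need not be nested, so spline spaces with changing knots are allowed.

\begin{theorem}\label{thmExact}
Under (H-1), (H-2) and (H-3), the following statements are equivalent.
\begin{enumerate}
\item[(i)] $p_n\alpha_n^2\log\alpha_n=o(n)$.
\item[(ii)] For every distribution of $(G,Y)$ with $\E Y^2<\infty$ and every
sequence of approximate minimizers $h_n$ on $V_n$,
$\error(h_n)\to\error^*$ almost surely.
\item[(iii)] For every distribution with $\|G\|_2\le1$ and $Y=0$, and every
sequence of approximate minimizers $h_n$ on $V_n$, $\error(h_n)\to0$ in
probability.
\end{enumerate}
\end{theorem}
For the choice $L_n=\lceil\log n\rceil$, $\alpha_n=n^{1/8}$ suggested in
\cite{RC}, the admissible dimensions are exactly $p_n=o(n^{3/4}/\log n)$. They
remain the same with $L_n=2^n$. Any $p_n=o(n)$ is admissible if $\alpha_n$ grows
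slowly enough.

When (i) fails, the proof gives one fixed distribution on which some approximate
minimizers are inconsistent. They are exact minimizers if $T$ attains the values
$0$ and $1$. The theorem does not exclude that a particular training algorithm
avoids them.

\subsection{Selected projections and sampled functions}
We now suppose that, at sample size $n$, a curve $G$ is known only through a
reconstruction $\tilde G_n\in L^2(\mu)$. This applies to training and to
prediction. Thus $\tilde G_n^i$ replaces $G^i$ in $D_n$ and in the empirical
error, and $\tilde G_n$ replaces $G$ in $\error(h_n)$. The target $\error^*$ is
still the best error obtainable from the exact curve. We also let the subspace
depend on the data. The hypotheses are:
\begin{itemize}
\item[(H-4)] for each $n$, the triples $(G^i,Y^i,\tilde G^i_n)$, $i\le n$, are
independent copies of $(G,Y,\tilde G_n)$; the variables $\tilde G_n$ and $Y$ are
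independent given $G$; and $\|\tilde G_n-G\|_2\to0$ in probability;
\item[(H-5)] $\hat V_n$ is selected, by any measurable rule based on $D_n$, in a
deterministic family $\mathcal V_n$ of at most $M_n$ subspaces of dimension at
most $p_n$ (where $p_n\ge1$), and
\begin{equation}\label{eqDistortion}
\frac1n\sum_{i=1}^n\min\bigl(1,\|\tilde G_n^i-\Pi_{\hat V_n}\tilde G_n^i\|_2
\bigr)\to0\quad\text{almost surely.}
\end{equation}
\end{itemize}

Hypothesis (H-4) involves no smoothness and no rate. For example, let $\mu$ be
the Lebesgue measure on $[0,1]$. Suppose that we observe $Z_j=G(t_j)+e_j$ for
$j\le m_n$, where the $t_j$ are uniform, the $e_j$ are centered with variance
$\sigma^2$, and all are independent of each other and of $(G,Y)$. Cut $[0,1]$
into $q_n=\lceil\sqrt{m_n}\rceil$ equal cells, and give $\tilde G_n$ the value
$(q_n/m_n)\sum_{t_j\in I}Z_j$ on the cell $I$. Given $G$, the mean of
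$\tilde G_n$ is the projection of $G$ on the step functions, and its total
variance is at most $q_n(\|G\|_2^2+\sigma^2)/m_n$. So (H-4) holds as soon as
$m_n\to\infty$, however slowly.

Hypothesis (H-5) asks that the projection distort the training curves less and
less, which is the aim of the selection method of \cite{RossiEtAl}. The rule may
also use the outputs $Y^i$.

\begin{theorem}\label{thmSelected}
Assume (H-1) and (H-2), and consider the condition
\begin{equation}\label{eqCondition}
\alpha_n^2\,(p_n\log\alpha_n+\log M_n)=o(n).
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eqCondition}, (H-4) and (H-5) hold and $\E Y^2<\infty$,
then $\error(h_n)\to\error^*$ almost surely for every sequence of approximate
minimizers $h_n$ on $\hat V_n$.
\item[(b)] Let $p_n\to\infty$ and $M_n\ge1$ be integers for which
\eqref{eqCondition} fails. Then there are a distribution with $\|G\|_2\le1$,
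$Y=0$ and $\tilde G_n=G$, subspaces $\hat V_n$ satisfying (H-5), and approximate
minimizers $h_n$ on $\hat V_n$ such that $\error(h_n)$ does not tend to $0$ in
probability.
\end{enumerate}
\end{theorem}
If at most $p_n$ wavelets or knots are selected among polynomially many, then
$\log M_n=O(p_n\log n)$. When $\alpha_n$ is a power of $n$, such a selection
does not change the admissible dimensions.

Some restriction on the selection is needed. Call \emph{principal subspace} the
span of $p_n$ leading orthonormal eigenfunctions of the empirical covariance
operator of $G^1,\dots,G^n$, centered or not. Without centering, it minimizes
$\sum_i\|G^i-\Pi_VG^i\|_2^2$ among all subspaces of dimension $p_n$.

\begin{theorem}\label{thmPCA}
Assume (H-1) and (H-2), and let $p_n\to\infty$ be arbitrary. There is a
distribution with $G$ bounded, $Y=0$ and $\tilde G_n=G$, for which the principal
subspaces satisfy \eqref{eqDistortion} and yet some approximate minimizers on
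them satisfy $\limsup_n\error(h_n)=\infty$ almost surely.
\end{theorem}
Sample splitting repairs this. Suppose that $\E\|G\|_2^2<\infty$, and let $S$ be
the uncentered covariance operator of $G$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$. Compute the principal subspace $\hat V_n$ from
the empirical version $\hat S$ of $S$ on an independent sample whose size goes
to infinity. Given that sample, the mean of $\|G-\Pi_{\hat V_n}G\|_2^2$ is at
most $\sum_{k>p_n}\lambda_k+2\|\hat S-S\|_{\mathrm{trace}}$. This tends to $0$
almost surely, by the strong law of large numbers in the trace class. Theorem
\ref{thmSelected}(a), applied conditionally with $M_n=1$, then gives consistency
whenever $p_n\alpha_n^2\log\alpha_n=o(n)$.

\subsection{Relation to previous works}
The closest results are those of \cite{LZ} and \cite{RC}, described in the
introduction. That a bound on the weights can replace a bound on the width goes
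back to Bartlett \cite{Bartlett}. Recent results of this kind for regression in
a fixed dimension include \cite{YZ,ZX}. For inputs of infinite dimension,
Bern\'a, Falc\'o and Mond\'ejar \cite{BFM} obtain risk bounds whose statistical
term does not depend on $p$. Their inputs are bounded and their constraint also
charges the hidden weights, so their classes differ from $\mathcal H_n(V)$. All
these works give sufficient conditions for consistency.

For classification, the choice of $p$ by sample splitting is analyzed in
\cite{BBW}. Consistency from sampled curves is studied for spline based
pre-processing in \cite{RV} and for nonparametric regression estimates in
\cite{FFL}. It is known that principal component scores of new observations are
biased relative to those of the training observations in high dimension
\cite{LZW}; Theorem \ref{thmPCA} exploits a discrepancy of this type. Our other
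lower bounds use the classical coupon collector argument.

\section{Conclusion}
The iterated limit of \cite{RC} can be replaced by a joint limit exactly when
$p_n\alpha_n^2\log\alpha_n=o(n)$. Sampling the curves and widening the network
leave this condition unchanged. Choosing the subspace from the data has a price,
which is $\alpha_n^2\log M_n$ in the worst case for $M_n$ candidates.

Two questions remain. Our conditions are those under which every approximate
minimizer is consistent, and the minimizers found by gradient descent may need
less. In addition, Theorem \ref{thmPCA} rests on a very irregular distribution.
It would be useful to know for which distributions principal components can
safely be computed on the training sample.

\section{Proofs}\label{secProofs}
\subsection{Theorem \ref{thmNorms}}
We use the $\varepsilon$-net theorem in the following form (\cite{BEHW}; see
also \cite[Theorem 12.7]{DGL}). Let $\mathcal D$ be a family of subsets of a
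finite set, with at most $S$ traces on any $2r$ points. Let $y_1,\dots,y_r$ be
independent with law $\nu$. Then, for $x\ge8/r$,
\begin{equation}\label{eqNet}
\Prob\bigl(\text{some }D\in\mathcal D\text{ with }\nu(D)>x
\text{ contains no }y_i\bigr)\le2S\,2^{-rx/2}.
\end{equation}

\subsubsection{Step one}
We reduce the theorem to a finite statement. Put $b=2^{26}$ and $C_0=10^8b$. Let
$I$ be an array with $k$ rows and $b$ columns, and let $N=kb$. A
\emph{transversal} is a subset of $I$ with one cell in each row. In this proof,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and
norm.

\begin{claim}
Let $\mathcal A$ be a family of subsets of $I$ of VC dimension at most $d$, with
$1\le d\le k$, and let $K\subset\R^I$ be the convex hull of the vectors
$\pm\one_A$, $A\in\mathcal A$. For $t\ge0$, put
\[
\ell=\log(eN/d)+t/d,\qquad R^2=C_0d\ell .
\]
Call a transversal $U$ \emph{bad} if some $f\in K$ satisfies $\|f\one_U\|\ge R$
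and $\|f\|\le2\|f\one_U\|$. Then the proportion of bad transversals is at most
$e^{-t}$.
\end{claim}

Let us deduce the theorem. Since $|f|\le1$, it is trivial for $n<2bd$ provided
$C\ge2b$. Otherwise let $k=\lfloor n/b\rfloor\ge n/(2b)\ge d$, and define $R$ as
in the Claim with $t+1$ in place of $t$. Let $B$ be the event that some
$f\in\mathcal F$ satisfies
\[
kPf^2>2\max(nP_nf^2,R^2).
\]
Draw $k$ further independent points $X'_i$ with law $P$. For a fixed sample in
$B$ and a corresponding $f$, Chebyshev's inequality and $f^4\le f^2$ give
\[
\Prob\Bigl(\sum_{i\le k}f(X_i')^2<\tfrac12kPf^2\Bigr)\le\frac4{kPf^2}\le\frac12 .
\]
So, with probability at least $\Prob(B)/2$, some $f\in\mathcal F$ satisfies
$\sum_if(X'_i)^2\ge\max(nP_nf^2,R^2)$.

Now draw an independent uniform transversal $U$. Put the $X_i'$ in the cells of
$U$ and $X_1,\dots,X_{k(b-1)}$ in the other cells. Given $U$, the entries of the
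array are independent with law $P$, so the array is independent of $U$. On the
event just described, $U$ is bad for the family induced by $\mathcal A$ on the
cells, whose VC dimension is at most $d$. The Claim, applied given the array,
yields $\Prob(B)\le2e^{-t-1}\le e^{-t}$. Outside $B$ we have
$Pf^2\le4b(P_nf^2+R^2/n)$ for all $f$. This is the theorem with $C=8bC_0$.

\subsubsection{Step two}
We prove the Claim by contradiction. Suppose that the proportion of bad
transversals exceeds $e^{-t}$. For each bad $U$, choose a witness $f=f_U\in K$.
As $K$ is convex and contains $0$, we can scale it so that
\[
\|f\one_U\|=R,\qquad\|f\|\le2R .
\]
Put $\kappa=\lceil b\ell\rceil\le2b\ell$, $r_j=4^jd$ and $m_j=\kappa r_j$. Then
$m_0\le R^2/4$ and $R^2\le k$. Let $J\ge0$ be the largest integer with
$m_J\le k$. Since $4^J\le N/d$, we have $J+1\le\ell$.

For $0\le j\le J$, let $U_j\subset U$ consist of $m_j$ cells of $U$ at which
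$|f|$ is largest. Put $a_j=\min_{U_j}|f|$ and $v_j=\sqrt{m_j}\,a_j$. Rank the
cells of $U$ by decreasing $|f|$. At most $3m_j$ of them have their rank in
$(m_j,m_{j+1}]$, and $|f|\le a_j$ on those. Hence $R^2\le m_0+3\|v\|^2$, so that
$\|v\|\ge R/2$. Define $W_j>0$ by
\[
W_j^2=\frac1{J+1}\Bigl\lceil\frac{(J+1)v_j^2}{\|v\|^2}\Bigr\rceil+2^{-j}.
\]
Then
\begin{equation}\label{eqW}
\sum_jW_j^2\le4,\qquad W_j\ge2^{-j/2},\qquad\sum_jW_jv_j\ge\|v\|\ge R/2 .
\end{equation}
The $J+1$ rounded values are non negative integers with sum at most $2(J+1)$. So
the vector $W$ takes at most $8^{J+1}$ values. There is thus a set $\mathcal E$
of bad transversals with a common $W$, whose proportion among all transversals is
at least $e^{-t}8^{-(J+1)}\ge e^{-4d\ell}$.

From now on $U$ is uniform on $\mathcal E$, so that $f$ and the $U_j$ are random
and $W$ is deterministic. Let $\rho_j$ be the uniform law on $U_j$, and let
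$\nu=\sum_jW_j^2\rho_j/\sum_jW_j^2$. Note that
\begin{equation}\label{eqNu}
\sum_jW_j^2\rho_j\le4\nu .
\end{equation}
Given $U$, we draw the following objects, all independently:
\begin{itemize}
\item a pair $(\tau,H)\in\{-1,1\}\times\mathcal A$ with
$\E[\tau\one_H\mid U]=f$;
\item cells $y_1,\dots,y_{r_J}$ with law $\nu$;
\item for $0\le j\le J$ and $1\le i\le r_j$, a cell $x_{ji}$ with law $\rho_j$.
\end{itemize}
Let $z_{ji}\in\R^I$ be the indicator of the cell $x_{ji}$ multiplied by the sign
of $f(x_{ji})$, the sign of $0$ being $1$. Order the pairs $(j,i)$
lexicographically. Let $\mathcal G_{ji}$ be the $\sigma$-field generated by
$y_1,\dots,y_{r_j}$ and by the $z_{j'i'}$ with $(j',i')<(j,i)$. These
$\sigma$-fields form a filtration. Put
\[
\bar z_{ji}=\E[z_{ji}\mid\mathcal G_{ji}],\qquad
c_j=\frac{W_j}{\sqrt{r_j}},\qquad
Z=\sum_{j,i}c_jz_{ji},\qquad\bar Z=\sum_{j,i}c_j\bar z_{ji}.
\]
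Given $U$, the cell $x_{ji}$ is independent of $\mathcal G_{ji}$. Therefore,
coordinate by coordinate,
\begin{equation}\label{eqDom}
|\bar z_{ji}|\le\E[\rho_j\mid\mathcal G_{ji}]
=m_j^{-1}\E[\one_{U_j}\mid\mathcal G_{ji}] .
\end{equation}
Since $\langle z_{ji},f\rangle\ge a_j$, \eqref{eqW} gives
\begin{equation}\label{eqLower}
\langle Z,f\rangle\ge\sum_jr_jc_ja_j=\frac1{\sqrt\kappa}\sum_jW_jv_j
\ge\frac R{2\sqrt\kappa}.
\end{equation}
We will contradict this by treating $\bar Z$ and $Z-\bar Z$ separately.

\subsubsection{Step three}
We show that $\bar Z$ is small, because $\mathcal G_{ji}$ carries too little
information to locate $U_j$. Fix $(j,i)$ and let
$q=\E[\one_{U_j}\mid\mathcal G_{ji}]$. Its coordinates lie in $[0,1]$ and sum to
$m_j$. It is a function $q_\zeta$ of the list $\zeta$ of the variables that
generate $\mathcal G_{ji}$.

This list has length $a\le3r_j$, and each entry has at most $2N$ possible
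values. Given $U$, the entries are independent and take no value with
probability larger than $1/m_0\le1/d$. Let $U^0$ be uniform among all
transversals. Then
\[
\Prob(U=u,\ \zeta=\zeta_0)\le e^{4d\ell}\,d^{-a}\,\Prob(U^0=u)
\]
for all $u$ and $\zeta_0$. The rows of $U^0$ are independent, and $e^x\le1+2x$
on $[0,1]$. So $\E\exp\langle q_{\zeta_0},\one_{U^0}\rangle\le\exp(2m_j/b)$ for
each possible value $\zeta_0$. Summing over $\zeta_0$, we get
\[
\E\exp\langle q,\one_U\rangle\le e^{4d\ell}(2N/d)^ae^{2m_j/b}
\le\exp(7r_j\ell+2m_j/b)\le\exp(9m_j/b).
\]
By Jensen's inequality,
\[
\E\|q\|^2=\E\langle q,\one_{U_j}\rangle\le\E\langle q,\one_U\rangle\le9m_j/b .
\]
With \eqref{eqDom}, we obtain $\E\|\bar z_{ji}\|^2\le9/(bm_j)$, as well as
$\|\bar z_{ji}\|_1\le1$ and $\|\bar z_{ji}\|_\infty\le1/m_j$. The inequalities of
Cauchy--Schwarz and H\"older then give, for any two pairs,
\[
\E|\langle\bar z_{ji},\bar z_{j'i'}\rangle|
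\le\frac{\min(9/b,\,2^{-|j-j'|})}{\sqrt{m_jm_{j'}}}
\le\frac{3\cdot2^{-|j-j'|/2}}{\sqrt{b\,m_jm_{j'}}} .
\]
We have $r_jc_j/\sqrt{m_j}=W_j/\sqrt\kappa$ and
$\sum_{s\in\mathbb Z}2^{-|s|/2}<6$. Hence
\[
\E\|\bar Z\|^2\le\frac3{\kappa\sqrt b}\sum_{j,j'}W_jW_{j'}2^{-|j-j'|/2}
\le\frac{72}{\kappa\sqrt b}\le\frac1{64\kappa}.
\]
As $\|f\|\le2R$, it follows that $\E\langle\bar Z,f\rangle\le R/(4\sqrt\kappa)$.
Given $U$, the pair $(\tau,H)$ is independent of $Z-\bar Z$. So \eqref{eqLower}
yields
\begin{equation}\label{eqGap}
\frac R{4\sqrt\kappa}\le\E\langle Z-\bar Z,f\rangle
=\E\langle Z-\bar Z,\tau\one_H\rangle\le\E|\langle Z-\bar Z,\one_H\rangle| .
\end{equation}

\subsubsection{Step four}
We bound the right hand side of \eqref{eqGap} by a multiple of $\sqrt d$. For
$A,A'\in\mathcal A$, write $A\sim_jA'$ if they have the same trace on
$y_1,\dots,y_{r_j}$. Let
\[
\delta_j=\max\{\nu(A\triangle A')\mid A\sim_jA'\},\qquad\delta_{-1}=1 .
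\]
The symmetric differences have at most $S=(2e4^j)^{2d}$ traces on $2r_j$ points.
We apply \eqref{eqNet} given $U$ and integrate over $x$:
\begin{equation}\label{eqDelta}
\E\delta_j\le\frac2{r_j}\Bigl(\log_2(2S)+\frac1{\log2}\Bigr)\le15(j+1)4^{-j}
\qquad(j\ge0).
\end{equation}
Fix an enumeration of $\mathcal A$, and let $H_j$ be its first member with
$H_j\sim_jH$. Put $u_0=\one_{H_0}$ and $u_s=\one_{H_s}-\one_{H_{s-1}}$ for
$s\ge1$. Then $\nu(u_s^2)\le\delta_{s-1}$. The vector $u_s$ is determined by
$y_1,\dots,y_{r_s}$ and the trace of $H$ on these cells. It thus belongs to a
$\mathcal G_{s1}$-measurable set of at most $(e4^s)^d$ vectors of $[-1,1]^I$.
Define
\[
S_s(u)=\sum_{j\ge s}\sum_ic_j\langle z_{ji}-\bar z_{ji},u\rangle,\qquad
Q_s(u)=\sum_{j\ge s}\sum_ic_j^2\langle z_{ji},u\rangle^2 .
\]
Since $\one_{H_j}=u_0+\dots+u_j$,
\begin{equation}\label{eqChain}
\langle Z-\bar Z,\one_H\rangle=\sum_{s=0}^JS_s(u_s)
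+\sum_{j,i}c_j\langle z_{ji}-\bar z_{ji},\one_H-\one_{H_j}\rangle .
\end{equation}

Consider the first sum. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. So a random
variable with $|\xi|\le1/2$ satisfies
$\E[\exp(\xi-\E[\xi\mid\mathcal G]-\xi^2)\mid\mathcal G]\le1$ for any
$\sigma$-field $\mathcal G$. Take $\lambda=\sqrt{r_s}/4$, so that
$\lambda c_j\le1/2$ for $j\ge s$. Iterating along the filtration gives, for each
fixed $u\in[-1,1]^I$,
\[
\E\bigl[\exp(\pm\lambda S_s(u)-\lambda^2Q_s(u))\mid\mathcal G_{s1}\bigr]\le1 .
\]
We sum over the two signs and the possible values of $u_s$, and apply Jensen's
inequality:
\[
\E|S_s(u_s)|\le\frac{\log(2(e4^s)^d)}\lambda+\lambda\,\E Q_s(u_s)
\le\frac{2d(s+1)}\lambda+\lambda\,\E Q_s(u_s).
\]
Given $U$, the cells $x_{ji}$ are independent of $u_s$. By \eqref{eqNu} and
\eqref{eqDelta},
\[
\E Q_s(u_s)=\sum_{j\ge s}W_j^2\,\E\rho_j(u_s^2)\le4\,\E\delta_{s-1}
\le240(s+1)4^{-s}.
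\]
Therefore $\E|S_s(u_s)|\le68(s+1)2^{-s}\sqrt d$. These bounds sum to at most
$272\sqrt d$.

Consider now the second sum in \eqref{eqChain}. If $A\sim_jA'$, then
$\rho_j(A\triangle A')\le4\delta_j/W_j^2$ by \eqref{eqNu}. Conditional
independence gives
\[
\E|\langle z_{ji},\one_H-\one_{H_j}\rangle|=\E\rho_j(H\triangle H_j)
\le4\,\E\delta_j/W_j^2 .
\]
For fixed $A$ and $A'$, the event $\{A\sim_jA'\}$ belongs to $\mathcal G_{ji}$.
On this event, \eqref{eqDom} gives
\[
|\langle\bar z_{ji},\one_A-\one_{A'}\rangle|
\le\E[\rho_j(A\triangle A')\mid\mathcal G_{ji}]
\le4\,\E[\delta_j\mid\mathcal G_{ji}]/W_j^2 .
\]
There are finitely many pairs, so this holds for all equivalent pairs at once,
and in particular for $(H,H_j)$. Using $W_j\ge2^{-j/2}$, we see that the expected
absolute value of the second sum is at most
\[
\sum_jr_jc_j\frac{8\,\E\delta_j}{W_j^2}=8\sum_j\frac{\sqrt{r_j}\,\E\delta_j}{W_j}
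\le120\sqrt d\sum_{j\ge0}(j+1)2^{-j/2}\le1400\sqrt d .
\]
Now \eqref{eqGap} gives $R\le6800\sqrt{\kappa d}$. Hence
$R^2\le2\cdot6800^2\,bd\ell<C_0d\ell$, which contradicts the definition of $R$.
The Claim and the theorem are proved.

\subsection{Theorem \ref{thmExact}}
Statement (ii) obviously implies (iii). Under (H-3), dominated convergence gives
$\E\min(1,\|G-\Pi_{V_n}G\|_2)\to0$. Hoeffding's inequality and the
Borel--Cantelli lemma then give \eqref{eqDistortion} with $\hat V_n=V_n$ and
$\tilde G_n=G$. So the implication from (i) to (ii) is the case $M_n=1$ of
Theorem \ref{thmSelected}(a), which is proved independently below. It remains to
show that (iii) fails when (i) fails.

\subsubsection{Step one}
We start with two facts that serve in all the lower bounds. The distributions
used there are discrete, so that measurability is automatic.

\emph{Empty intervals.} Let $Y=0$, $L_n\ge2$ and $w\in V$. Suppose that no
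$\langle w,G^i\rangle$, $i\le n$, lies in $[a,a']$, where $a<a'$. Then some
approximate minimizer on $V$ satisfies
\begin{equation}\label{eqEmpty}
\error(h_n)^2\ge\tfrac18\alpha_n^2\,P_G\{g\mid a<\langle w,g\rangle<a'\},
\end{equation}
where $P_G$ is the law of $G$. Indeed, as $\lambda\to\infty$, the network
\[
g\mapsto\tfrac12\alpha_n\bigl[T(\lambda(\langle w,g\rangle-a))
-T(\lambda(\langle w,g\rangle-a'))\bigr]
\]
tends to $0$ at each $G^i$, and to $\alpha_n/2$ when $a<\langle w,g\rangle<a'$.
For large $\lambda$, its empirical error is at most $\varepsilon_n$ and
\eqref{eqEmpty} holds by Fatou's lemma. Whenever this construction is not used,
we take $h_n=0$.

\emph{Missing atoms.} Consider $K\ge2$ atoms of $P_G$, each of mass $\pi$, and
let $\Xi$ be the number of them that are absent from the sample. Since
$(1-2\pi)^n\le(1-\pi)^{2n}$, the variance of $\Xi$ is at most its mean. Thus
\begin{equation}\label{eqMissing}
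\E\Xi=K(1-\pi)^n,\qquad\Prob(\Xi<\E\Xi/2)\le4/\E\Xi .
\end{equation}

\subsubsection{Step two}
We build the distribution. If (i) fails, there is $c\in(0,1]$ such that
$p_n\alpha_n^2\log\alpha_n\ge cn$ for infinitely many $n$. For these $n$, put
\[
K_n=\lfloor\min(\alpha_n,\sqrt n)\rfloor,\qquad\pi_n=\frac{\log K_n}{4n},\qquad
s_n=\Bigl\lceil\frac{cn}{8\alpha_n^2\log\alpha_n}\Bigr\rceil .
\]
When $n$ is large, we have $L_n\ge2$, $K_n\ge4$, $2s_n\le p_n/4+2\le p_n/2$ and
\begin{equation}\label{eqSizes}
s_nK_n\pi_n\le\frac1{\alpha_n}+\frac{\log n}{\sqrt n},\qquad
\alpha_n^2s_n\pi_n\ge\frac c{64}.
\end{equation}
For the last inequality, use $\log K_n\ge\frac12\log\alpha_n$ if
$\alpha_n\le\sqrt n$, and $s_n\ge1$ otherwise.

Among these large $n$, choose an infinite set $\mathcal N$ so sparse that
$\sum_{n\in\mathcal N}s_nK_n\pi_n\le1$ and
$\sum_{m\in\mathcal N,\,m<n}p_m\le p_n/2$ for each $n\in\mathcal N$. By
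induction, each $V_n$ with $n\in\mathcal N$ contains $s_n$ two dimensional
subspaces that are orthogonal to each other and to all those chosen before. In
each of these planes, place $K_n$ equally spaced points on the unit circle, and
give each point the mass $\pi_n$. Put the remaining mass at $0$. This defines
$P_G$, and we set $Y=0$.

\subsubsection{Step three}
Let $n\in\mathcal N$. We have $K_n(1-\pi_n)^n\ge K_ne^{-2n\pi_n}=\sqrt{K_n}$. By
\eqref{eqMissing}, a given circle of index $n$ has all its points in the sample
with probability at most $4/\sqrt{K_n}$. By Markov's inequality, with
probability at least $1-8/\sqrt{K_n}$, at least $s_n/2$ of these circles have a
missing point.

Choose one missing point on each such circle, and let $w\in V_n$ be their sum.
Then $\langle w,g\rangle=1$ at the chosen points, while
$\langle w,g\rangle\le\cos(2\pi/K_n)<1$ at every other atom of $P_G$. We apply
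\eqref{eqEmpty} to a small interval around $1$ and use \eqref{eqSizes}:
\[
\error(h_n)^2\ge\alpha_n^2s_n\pi_n/16\ge c/1024 .
\]
The probability of this event tends to $1$ along $\mathcal N$, so (iii) fails.

\subsection{Theorem \ref{thmSelected}}
Steps one to four prove (a), and step five proves (b). We write $P$ and $P_n$
for the law and the empirical measure of the triple $(G,Y,\tilde G_n)$. Under
$P$, objects built from the data are held fixed. Let $\eta(G)=\E[Y\mid G]$, and
fix $\delta>0$.

\subsubsection{Step one}
Put $d_n=p_n+1$. By \eqref{eqCondition}, $n/d_n=\gamma_n\alpha_n^2\log\alpha_n$
with $\gamma_n\to\infty$. Hence $d_n\le n$ for large $n$, and
\[
\frac{\alpha_n^2d_n\log(en/d_n)}n
=\frac{1+\log\gamma_n+2\log\alpha_n+\log\log\alpha_n}{\gamma_n\log\alpha_n}\to0 .
\]
Since $d\log(en/d)\ge\log n$ for $1\le d\le n$, we conclude that
\begin{equation}\label{eqRate}
\alpha_n^2\bigl(d_n\log(en/d_n)+\log M_n+\log n\bigr)=o(n).
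\end{equation}
In particular $\log M_n=o(n)$. So, for any uniformly bounded deterministic
functions $\varphi_{n,V}$, Hoeffding's inequality and the Borel--Cantelli lemma
give
\begin{equation}\label{eqUniform}
\max_{V\in\mathcal V_n}|(P_n-P)\varphi_{n,V}|\to0\quad\text{almost surely.}
\end{equation}

\subsubsection{Step two}
We construct a reference network, by the Fourier argument that is usual in
finite dimension \cite{Hornik}. A finite signed measure on a separable Hilbert
space is determined by its characteristic functional. The functions
$\cos(\beta+\langle w,\cdot\rangle)$ therefore span a dense subspace of
$L^2(P_G)$. Each of them is a limit in $L^2(P_G)$ of linear combinations of
functions $\one\{\langle w,\cdot\rangle>a\}$, where $a$ is not an atom of
$\langle w,G\rangle$. Such an indicator is the limit of
$T(\lambda(\langle w,\cdot\rangle-a))$ as $\lambda\to\infty$. For all but
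countably many $\lambda$, no atom of $\lambda(\langle w,G\rangle-a)$ is one of
the countably many discontinuities of $T$.

Hence there is a finite network $h^\circ$, with weight functions in $L^2(\mu)$,
which is continuous $P_G$-almost everywhere and satisfies
$\E(h^\circ(G)-\eta(G))^2\le\delta^2$. Put
$h_n^\circ=h^\circ\circ\Pi_{\hat V_n}$. Since
$\langle w,\Pi_Vg\rangle=\langle\Pi_Vw,g\rangle$, (H-2) shows that
$h_n^\circ\in\mathcal H_n(\hat V_n)$ for large $n$.

By \eqref{eqDistortion}, \eqref{eqUniform} and (H-4), almost surely
$P\min(1,\|\Pi_{\hat V_n}\tilde G_n-G\|_2)\to0$. Thus, for almost every
realization of the data, $\Pi_{\hat V_n}\tilde G_n$ tends to $G$ in probability.
As $h^\circ$ is bounded and almost everywhere continuous, we obtain almost
surely
\begin{equation}\label{eqRef}
P\bigl(h_n^\circ(\tilde G_n)-h^\circ(G)\bigr)^2\to0,\qquad
P_n\bigl(h_n^\circ(\tilde G_n)-h^\circ(G)\bigr)^2\to0 .
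\end{equation}
The second limit follows from the first by \eqref{eqUniform}.

\subsubsection{Step three}
Let $f_n=(h_n-h_n^\circ)(\tilde G_n)$. We show that $f_n$ is small on the
sample. Choose $B$ such that $Y'=Y\one\{|Y|\le B/2\}$ satisfies
$\E(Y-Y')^2\le\delta^2$, and put $\xi=Y'-\E[Y'\mid G]$. Then $|\xi|\le B$ and
$\E(Y-\eta(G)-\xi)^2\le\delta^2$. By (H-4), $\E[\xi\mid G,\tilde G_n]=0$. Write
$Y-h_n^\circ(\tilde G_n)=\xi+\chi_n$, where
\[
\chi_n=(Y-\eta(G)-\xi)+(\eta(G)-h^\circ(G))+(h^\circ(G)-h_n^\circ(\tilde G_n)).
\]
The first two terms are fixed functions of $(G,Y)$. By the strong law of large
numbers and \eqref{eqRef}, $\limsup P_n\chi_n^2\le4\delta^2$ almost surely.

Comparing the empirical errors of $h_n$ and $h_n^\circ$ gives
$P_nf_n^2\le2P_n((\xi+\chi_n)f_n)+\varepsilon_n$. Since
$2\chi_nf_n\le2\chi_n^2+f_n^2/2$, it follows that
\[
P_nf_n^2\le4|P_n(\xi f_n)|+4P_n\chi_n^2+2\varepsilon_n .
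\]
By the representation behind \eqref{eqHull},
$|P_n(\xi f_n)|\le2\alpha_n\Delta_n$, with
\[
\Delta_n=\max_{V\in\mathcal V_n}\sup_{A\in\mathcal A(V)}
\bigl|P_n\bigl(\xi\one_A(\tilde G_n)\bigr)\bigr| .
\]
We use the following case of \cite[Theorem 9.1]{GKKW}. If a class of centered
functions with values in $[-B,B]$ has at most $S$ distinct restrictions to any
$n$ points, then $\Prob(\sup_\varphi|P_n\varphi|>u)\le8S\exp(-nu^2/(512B^2))$.
For every $u>0$, it gives
\[
\Prob(\alpha_n\Delta_n>u)\le8M_n(en/d_n)^{d_n}
\exp\Bigl(-\frac{nu^2}{512B^2\alpha_n^2}\Bigr).
\]
This is summable by \eqref{eqRate}. So $\alpha_n\Delta_n\to0$ and
$\limsup P_nf_n^2\le16\delta^2$, almost surely.

\subsubsection{Step four}
We apply Theorem \ref{thmNorms} to the class \eqref{eqHull} for each
$V\in\mathcal V_n$, with $t=\log M_n+2\log n$. By a union bound and the
Borel--Cantelli lemma, almost surely, for all large $n$,
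\[
Pf_n^2\le CP_nf_n^2+4C\alpha_n^2\,\frac{d_n\log(en/d_n)+\log M_n+2\log n}n .
\]
The last term tends to $0$ by \eqref{eqRate}. With step three, \eqref{eqRef} and
the triangle inequality, we get
\[
\limsup_n\bigl[P(h_n(\tilde G_n)-\eta(G))^2\bigr]^{1/2}\le(4\sqrt C+1)\delta
\quad\text{almost surely.}
\]
By (H-4), $\error(h_n)^2=(\error^*)^2+P(h_n(\tilde G_n)-\eta(G))^2$. Letting
$\delta\to0$ along a sequence proves (a).

\subsubsection{Step five}
Let $(\phi_k)_{k\ge1}$ be a Hilbert basis. If $p_n\alpha_n^2\log\alpha_n$ is not
$o(n)$, then (b) follows from Theorem \ref{thmExact} applied to the spans of
$\phi_1,\dots,\phi_{p_n}$. Otherwise $\alpha_n^2=o(n)$, and there is $c>0$ such
that $\alpha_n^2\log M_n\ge cn$ for infinitely many $n$. Along these $n$, the
integers $K_n=\lfloor cn/\alpha_n^2\rfloor$ satisfy $K_n\to\infty$, $K_n/n\to0$
and $2^{K_n}\le M_n$.

Choose an infinite set $\mathcal N$ of such $n$ with
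$\sum_{n\in\mathcal N}K_n/n\le1$. For $n\in\mathcal N$, choose disjoint sets
$B_n$ of $K_n$ basis functions. Give each element of $B_n$ the mass $1/n$, put
the remaining mass at $0$, and set $Y=0$. For $n\notin\mathcal N$, let $B_n$ be
empty. Let $\mathcal V_n$ consist of the spans of $\phi_1,\dots,\phi_{p_n-1}$ and
$w_B=\sum_{\phi\in B}\phi$, for $B\subset B_n$. Select the set $B$ of elements
of $B_n$ that are absent from the sample. Every candidate contains
$\phi_1,\dots,\phi_{p_n-1}$, so (H-5) holds.

For $n\ge2$ we have $(1-1/n)^n\ge1/4$. By \eqref{eqMissing}, $|B|\ge K_n/8$ with
probability tending to $1$ along $\mathcal N$. The function
$\langle w_B,\cdot\rangle$ equals $1$ on $B$ and $0$ on the sample. So
\eqref{eqEmpty} gives $\error(h_n)^2\ge\alpha_n^2K_n/(64n)$ on this event. The
bound tends to $c/64$, which proves (b).

\subsection{Theorem \ref{thmPCA}}
\subsubsection{Step one}
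Let $(\psi_k,\psi_{kl})_{k,l\ge1}$ be an orthonormal family. The $k$-th
\emph{group} of atoms consists of the functions $g_{kl}=\psi_k+\psi_{kl}$,
$1\le l\le K_k$, each with mass $\omega_k/K_k$. The remaining mass is put at
$0$, and $Y=0$.

We choose $\omega_k$, a sample size $n_k$ and $K_k$ by induction, in this order,
starting from $n_0=1$. Put $\omega_k=2^{-k-1}/n_{k-1}$. The mass of $0$ will thus
be at least $1/2$. Let $q_k=K_1+\dots+K_{k-1}$. Take $n=n_k>n_{k-1}$ so large
that $p_n>q_k$, $L_n\ge2$, $\alpha_n^2\omega_k\ge16k$, and the following hold
together with probability at least $1-2^{-k}$:
\begin{itemize}
\item at least $n/3$ of the inputs $G^1,\dots,G^n$ are $0$;
\item each atom of the earlier groups appears at least four times;
\item at least three inputs belong to group $k$.
\end{itemize}
This can be ensured independently of the later choices. Finally put
$K_k=2^kn_k^2$.

Among the first $n_k$ inputs, an atom of group $k$ is repeated with probability
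at most $2^{-k}$. A later group appears with probability at most
$n_k\sum_{j>k}\omega_j\le2^{-k}$. By the Borel--Cantelli lemma, almost surely,
for all large $k$, the three listed properties hold and neither of these two
events occurs. We fix such a $k$, and $n=n_k$.

\subsubsection{Step two}
Let $\hat S$ be the uncentered empirical covariance operator, and let
$\hat\Gamma$ be the operator that is used, centered or not. When at least $n/3$
inputs vanish, the Cauchy--Schwarz inequality gives
$(\frac1n\sum_i\langle u,G^i\rangle)^2\le\frac23\langle\hat Su,u\rangle$. Hence,
as quadratic forms,
\begin{equation}\label{eqForms}
\hat S/3\le\hat\Gamma\le\hat S .
\end{equation}
Let $O$ index the observed atoms of group $k$, let $N=|O|\ge3$, and put
$v=\sum_{l\in O}g_{kl}$. The span of the sample is the orthogonal sum of two
spaces. The first, $F$, is spanned by $v$ and the atoms of the earlier groups,
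and has dimension $q_k+1$. The second is
\[
F'=\Bigl\{\sum_{l\in O}c_l\psi_{kl}\Bigm|\sum_{l\in O}c_l=0\Bigr\}.
\]
The space $F'$ is orthogonal to the empirical mean, and $n\hat\Gamma$ is the
identity on it. Moreover $\hat\Gamma$ vanishes on $(F\oplus F')^\perp$. So $F$ is
invariant under $\hat\Gamma$.

The Gram matrix of the earlier atoms dominates the identity, and each of them is
observed at least four times. Also
$\sum_{l\in O}\langle v,g_{kl}\rangle^2=(N+1)\|v\|_2^2$. Since different groups
are orthogonal, $n\langle\hat Su,u\rangle\ge4\|u\|_2^2$ for $u\in F$. By
\eqref{eqForms}, the eigenvalues of $n\hat\Gamma$ on $F$ are at least $4/3$,
whereas all its other eigenvalues are $0$ or $1$. As $p_n\ge\dim F$, the
principal subspace contains $F$, and hence $v$.

\subsubsection{Step three}
On the sample, $\langle v,\cdot\rangle$ takes only the values $0$ and $N+1$. It
equals $N$ on the unobserved atoms of group $k$, whose total mass is at least
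$\omega_k/2$. By \eqref{eqEmpty}, some approximate minimizer on the principal
subspace satisfies $\error(h_{n_k})^2\ge\alpha_{n_k}^2\omega_k/16\ge k$. So
$\limsup_n\error(h_n)=\infty$ almost surely.

It remains to check \eqref{eqDistortion}. Almost surely, \eqref{eqForms} holds
for all large $n$. The principal subspace $\hat V_n$ minimizes the trace of
$(\mathrm{Id}-\Pi_V)\hat\Gamma$ over subspaces of dimension at most $p_n$. So,
for any fixed finite dimensional $V$ and all large $n$,
\[
\frac1n\sum_{i=1}^n\|G^i-\Pi_{\hat V_n}G^i\|_2^2
\le\frac3n\sum_{i=1}^n\|G^i-\Pi_VG^i\|_2^2 .
\]
The right hand side converges almost surely to $3\,\E\|G-\Pi_VG\|_2^2$, which is
arbitrarily small for a suitable $V$. This ends the proof.

\end{document}
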